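# The Overshoot of Linear Active Average Consensus and its Consequences for Containment Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In containment control by active average consensus, followers track the average of the leader observations made by the currently active agents. We ask how far a change in the active set must push a follower outside the convex hull of static leaders. We consider every discrete-time, time-invariant linear protocol with finite memory that uses the same rule at all agents and on all connected undirected weighted networks, with coefficients depending only on the agent's own weight. The network starts at rest, and the change takes at most two consecutive rounds. If such a protocol converges to the average, then for every large $N$ some network of at most $N$ agents has a follower that leaves the hull by at least $c_0N$ times its diameter, where $c_0>0$ depends on the protocol. A new three-state protocol attains this order for the time-averaged excursion, and attains it within a factor $\log N$ for the peak. When all weights stay in $[1,\omega]$, the infimum of the worst-case excursion over these protocols is exactly $\omega-1$. A nonlinear filter storing $d+1$ points of $\mathbb R^d$ removes the excursion and preserves convergence.

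## I. Introduction

We study how far a linear active average consensus algorithm must push its followers outside the convex hull of the leaders when the set of observing agents changes. In this problem, active agents hold measurements, passive agents do not, and all agents must compute the weighted average of the measurements. Chung and Kia [1] gave a switched linear solution that allows abrupt changes of role. They applied it to containment control, since an average of observed leader positions lies in the leaders' convex hull. They also suggested that a sufficiently large hull may be needed to keep the followers inside it despite the tracking error. However, the error caused by a change of roles scales with the hull. This raises the question of whether a better linear design can avoid that error.

The literature on dynamic and active-passive consensus [1]–[4] bounds the errors of particular algorithms. Weighted consensus [5] requires positive weights. The algorithms in [6], [7] divide two consensus variables and are therefore nonlinear; the first has a zero-crossing problem noted in [1], and the second assumes fixed observers. Classical containment laws [8] form convex combinations, but do not compute the average. Known limitations on whole classes of algorithms concern convergence time [9], noise amplification [10], [11], and mean square error under random arrivals and departures [12]. Zhang [13] bounds the error of local resets between two given realizations of an algorithm. We know of no earlier bound on the switching transient that covers all linear active average consensus protocols.

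We work with time-invariant linear protocols of finite memory, in which each agent's coefficients depend only on its own weight. The same rule must work on every connected undirected weighted network. The leaders are static, the network starts at rest, and each agent changes its weight at most once, in one of two consecutive rounds. Measuring the overshoot in hull diameters, we prove the following.

- For weights in $[1,\omega]$, the infimum of the worst-case overshoot over exact protocols is $\omega-1$ (Theorem 5).
- For weights in $\{0,1\}$, the worst-case overshoot grows at least linearly in $N$, with a constant depending on the protocol. This remains true if a fixed steady-state error below $1/4$ is allowed (Theorem 6).
- An exact protocol has time-averaged overshoot $O(N)$ and peak overshoot $O(N\log N)$, uniformly over graphs and edge weights (Theorem 8). For the algorithm of [1], both quantities are unbounded already over networks of two agents (Proposition 3).

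The lower bounds share one mechanism. On suitable networks, the mean of all outputs obeys the equations of a small system, so it settles before most agents have learned of the change. The few agents that have learned of it must therefore move far. Comparing a network with a smaller quotient is a standard idea in anonymous computation [14]. Here it is combined with a rationality argument to obtain linear growth.

Finally, we show that a nonlinear step removes the obstruction. An adaptation of constraints consensus [15] keeps every follower in the hull of the measurements and initial positions. When the data are eventually constant, it adds no error after finitely many rounds (Theorem 9).

## II. Notations and Preliminaries

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of a set $S$, $e_i$ for a coordinate vector, and $J_n=\mathbf 1\mathbf 1^\top/n$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Co}$ denotes the convex hull.

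A *network* is a connected undirected weighted graph, scaled so that all degrees are at most one. Its Laplacian satisfies $0\preceq L\preceq 2I$, and $W=I-L$ is symmetric and stochastic.

For a monic polynomial $\chi$, let $\mathcal C_\chi$ be the space of convergent real sequences that satisfy the linear recurrence with characteristic polynomial $\chi$. If $X(k)=BX(k-1)+b$ converges, then every scalar affine function of $X(k)$ lies in $\mathcal C_\chi$ for $\chi(z)=(z-1)\det(zI-B)$.

**Lemma 1.** *If $g_1,g_2,\ldots\in\mathcal C_\chi$ converge pointwise to $g$, then $g\in\mathcal C_\chi$ and $g(\infty)=\lim_j g_j(\infty)$.*

*Proof.* An element of $\mathcal C_\chi$ is determined by its first $\deg\chi$ terms. These range over a subspace of $\mathbb R^{\deg\chi}$, which is closed. Every term of the sequence, and its limit, is a linear and hence continuous function on this subspace. ∎

**Lemma 2.** *Let $\rho(z,v)$ be rational in a scalar $z$ and a vector $v$, and fix $z_0\in\mathbb R$. There are a nonzero polynomial $p(v)$ and a rational function $\rho_0(v)$ with the following property. If $p(v)\ne0$ and $\rho(z,v)$ stays bounded as $z\to z_0$ from one side, then $\rho(z,v)\to\rho_0(v)$.*

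*Proof.* Write $\rho=p_1/((z-z_0)^jp_2)$ with polynomials $p_1,p_2$ such that $p=p_2(z_0,\cdot)\not\equiv0$. Where $p(v)\neq0$, the Laurent coefficients of $\rho(\cdot,v)$ at $z_0$ are rational in $v$. Boundedness removes the negative powers, so the limit is the constant coefficient. ∎

## III. Problem Definition

Agent $i$ has a constant reference $r^i\in[0,1]$ and a weight $\eta^i(k)\in\Lambda$, where $\Lambda=\{0,1\}$ or $\Lambda=[1,\omega]$. It is *active* when its weight is positive. A *pattern* is a nonzero vector $\eta\in\Lambda^N$. We put $E=\operatorname{Diag}(\eta)$ and

$$\mathsf{avg}(\eta)=\frac{\sum_i\eta^ir^i}{\sum_i\eta^i}.$$

Our lower bounds use only $r^i\in\{0,1\}$. This is the case of two static leaders at $0$ and $1$, with each active follower observing one of them.

A *linear protocol* starts from the zero state and runs

$$\xi^i(k)=A_{\eta^i(k)}\xi^i(k-1)+F_{\eta^i(k)}\sum_jW_{ij}\xi^j(k-1)+b_{\eta^i(k)}r^i,\qquad x^i(k)=c^\top\xi^i(k). \tag{1}$$

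Here $\xi^i\in\mathbb R^m$ and $b_0=0$. The dimension and coefficients are otherwise arbitrary, but do not depend on the agent or the network. For a fixed pattern, the state matrix is

$$\mathcal M(W,\eta)=\operatorname{Diag}(A_{\eta^i})+\operatorname{Diag}(F_{\eta^i})(W\otimes I_m).$$

The protocol has *bias at most $\beta$* if, for every network, every $r\in[0,1]^N$ and every sequence of patterns that eventually equals some $\eta$, the state converges and each output has a limit within $\beta$ of $\mathsf{avg}(\eta)$. It is *exact* if $\beta=0$.

In a *handover*, $\xi(-1)$ is the rest state of a pattern $\eta_-$, that is, the limit of (1) from zero under $\eta_-$. Each agent then changes to its weight in a pattern $\eta_+$, either in round $0$ or in round $1$.

The convergence and bias guarantees also hold after a handover. Indeed, the states from which (1) converges under $\eta_+$ form an affine subspace, on which the limit is an affine function. The state $\xi(0)$ is a limit of states reached from zero in finite time, so it inherits both guarantees.

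Let $D^i(k)=\operatorname{dist}(x^i(k),[0,1])$. The *peak overshoot* and the *sustained overshoot* of a handover are, respectively,

$$\sup_{i,\,k\ge0}D^i(k)\qquad\text{and}\qquad\sup_{i,\,k\ge0}\frac1{k+1}\sum_{t=0}^kD^i(t).$$

Let $P_N$ and $Q_N$ be their suprema over all references and handovers on networks with at most $N$ agents. Both are nondecreasing in $N$. Moreover, $Q_N\le P_N$ and $D^i(k)\le(k+1)Q_N$.

**Problem 1.** Determine how small $P_N$ and $Q_N$ can be for an exact linear protocol.

We first examine the discrete-time algorithm of [1],

$$x=z+Er,\qquad z^+=z-\delta E(x-r)-\delta Lx-\delta Lv,\qquad v^+=v+\delta Lx. \tag{2}$$

It has the form (1) with $\xi^i=(x^i,\ v^i,\ z^i-\delta\eta^i(x^i-r^i))$.

**Proposition 3.** *For $\Lambda=\{0,1\}$ and $0<\delta<1/2$, protocol (2) is exact and has $Q_2=\infty$.*

*Proof.* Fix a pattern with average $a$. The errors $x-a\mathbf 1$ and $Lv-E(r-a\mathbf 1)$ evolve on $\mathbb R^N\times\mathbf 1^\perp$ under $I+\delta\bar A$, where

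$$\bar A(w,q)=(-(E+L)w-q,\ L^2w).$$

This map is Hurwitz [1, Lemma 2]. Each eigenvalue solves $\lambda^2+\alpha_1\lambda+\alpha_0=0$, where $\alpha_1=w^*(E+L)w\in(0,3]$ and $\alpha_0=\|Lw\|^2\le2\alpha_1$ for a unit vector $w$. Real eigenvalues thus lie in $[-3,0)$, and the others satisfy $|1+\delta\lambda|^2=1-\delta\alpha_1+\delta^2\alpha_0<1$. Hence the errors vanish. Since $\mathbf 1^\top v$ is constant, the state converges.

Now join two active agents by an edge of weight $\epsilon$, and let $r=(1,0)$. At rest, $x=(1/2,1/2)$ and $Lv=(1/2,-1/2)$. Let the second agent turn passive in round $0$. The recursion for $(x,Lv)$ is continuous in $\epsilon$, and as $\epsilon\to0$ this agent's output in round $k$ tends to $(1+\delta k)/2$. Thus $Q_2=\infty$. ∎

## IV. Overshoot Under Switching Weights

We begin with a bound on rings. Let $Q_N^{\rm ring}$ be the supremum of the sustained overshoot on the ring of $N$ agents with edge weights $1/3$.

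**Lemma 4.** *Consider an exact linear protocol. Let $\eta^\circ\in\Lambda^n$ have mean entry $\mu>0$, and let $\bar\eta\in\Lambda$. As $N\to\infty$ through multiples of $n$,*

$$\liminf Q_N^{\rm ring}\ge\bar\eta/\mu-1.$$

*Proof.* Suppose $Q_N^{\rm ring}\le Q<\infty$ along a subsequence. Fix $\theta\in(0,1)$, choose an arc $S$ of $\lfloor\theta N\rfloor$ agents, and put $r=\mathbf 1_S$. Let $\eta_+$ repeat $\eta^\circ$ around the ring. Let $\eta_-$ equal $\bar\eta$ on $S$ and $\eta_+$ elsewhere. All agents switch in round $0$. As $N\to\infty$,

$$\mathsf{avg}(\eta_-)\to a=\frac{\theta\bar\eta}{\theta\bar\eta+(1-\theta)\mu},\qquad\mathsf{avg}(\eta_+)\to\theta.$$

After the switch, the mean states of the $n$ residue classes obey an affine recursion whose matrix does not depend on $N$. The mean output $g_N(k)$ therefore belongs to a fixed space $\mathcal C_\chi$. Since $|g_N(k)|\le1+(k+1)Q$, a further subsequence converges pointwise to some $g$. Lemma 1 gives $g(\infty)=\theta$.

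Through round $k$, every agent at distance greater than $k$ from $S$ remains at rest. Each of the other $|S|+2k$ agents has time-averaged output at least $-Q$. Letting $N\to\infty$ gives

$$\frac1{k+1}\sum_{t=0}^kg(t)\ge(1-\theta)a-\theta Q.$$

Now let $k\to\infty$ to obtain $Q\ge(1-\theta)a/\theta-1$. The claim follows as $\theta\to0$. ∎

**Theorem 5.** *For $\Lambda=[1,\omega]$, with infima taken over exact linear protocols,*

$$\inf\,\sup_NQ_N=\inf\,\sup_NP_N=\omega-1.$$

*For $\Lambda=\{0,1\}$, every exact linear protocol has $\sup_NQ_N^{\rm ring}=\infty$.*

*Proof.* For the first lower bound, apply Lemma 4 with $n=1$, $\eta^\circ=1$ and $\bar\eta=\omega$. For the second, take $\eta^\circ=(1,0,\ldots,0)$ and $\bar\eta=1$. This gives the bound $n-1$ for every $n$.

For the upper bound, let $0<\delta\le1/2$ and use the following realization of weighted consensus [5]:

$$q(k)=q(k-1)-\delta Lx(k-1),\qquad x^i(k)=r^i+q^i(k)/\eta^i(k). \tag{3}$$

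Under constant weights, $x$ evolves by the primitive stochastic matrix $I-\delta E^{-1}L$ and reaches consensus. Since $\mathbf 1^\top q=0$ at all times, the consensus value is $\mathsf{avg}(\eta)$. Thus (3) is exact.

At rest, $q^i=\eta_-^i(a-r^i)$ with $a=\mathsf{avg}(\eta_-)\in[0,1]$. Therefore

$$|x^i(0)-a|=\left|\frac{\eta^i_-}{\eta^i(0)}-1\right||a-r^i|\le\omega-1.$$

The next update changes $q^i$ by at most $2\delta(\omega-1)$, so $|x^i(1)-a|\le(1+2\delta)(\omega-1)$. All later outputs are convex combinations of those in round $1$. Hence $P_N\le(1+2\delta)(\omega-1)$, and $\delta$ can be arbitrarily small. ∎

## V. A Linear Lower Bound for Active and Passive Agents

With passive agents, Theorem 5 shows that the overshoot is unbounded. The next result bounds its rate of growth.

**Theorem 6.** *Let $\Lambda=\{0,1\}$. For every linear protocol with bias at most $\beta<1/4$, there is $c_0>0$ such that*

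$$P_N\ge Q_N\ge c_0N$$

*for all sufficiently large $N$. Only handovers in which active agents turn passive are needed.*

*Proof.* By monotonicity, we may assume that every $Q_N$ is finite. Constants $C$ below depend only on the protocol and $\beta$.

*Step 1: A family of networks.* Fix integers $n\ge2$ and $\nu\ge1$, a symmetric stochastic matrix $V\in\mathbb R^{\nu\times\nu}$, and $\epsilon\in(0,1)$. Join a group $S$ of $\nu$ agents to a group $R$ of $n\nu$ agents by

$$W=(1-\epsilon)\operatorname{Diag}(V,J_{n\nu})+\epsilon J_{(n+1)\nu}. \tag{4}$$

Let $r=\mathbf 1_S$. Under $\eta_-$, all agents in $S$ and exactly $\nu$ agents in $R$ are active. Then $\mathsf{avg}(\eta_-)=1/2$, so all outputs at rest lie in $[0,1]$. The weights in $R$ will never change.

Starting from zero, the state is constant on each of three classes: $S$, the active part of $R$, and the passive part of $R$. Their states obey $X(k)=B(n,\epsilon)X(k-1)+b$, where $B$ is rational in $(n,\epsilon)$ and $b$ is fixed. This recursion does not involve $V$ or $\nu$. By Abel's theorem, its rest state is

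$$\lim_{z\uparrow1}(I-zB(n,\epsilon))^{-1}b. \tag{5}$$

Let $\xi_S$ be the rest state on $S$, and $\bar\xi$ the mean rest state of all agents. An agent in $S$ that turns passive in round $0$ changes its state by

$$f(n,\epsilon)=(A_0-A_1)\xi_S+(F_0-F_1)\big((1-\epsilon)\xi_S+\epsilon\bar\xi\big)-b_1.$$

This vector is also independent of $V$ and $\nu$. By (5) and Lemma 2, it agrees with a rational function outside the zero set of a nonzero polynomial in $(n,\epsilon)$. For each sufficiently large integer $n$, this excludes only finitely many $\epsilon$.

*Step 2: The observable part of $f$.* The vector $f$ may be large in directions that never affect an output, so we remove those directions. Call $o\in\mathbb R^m$ a *test vector* if

$$o^\top y=(e_i\otimes c)^\top\mathcal M(V,\eta)^t(e_j\otimes y)\quad\text{for all }y\in\mathbb R^m \tag{6}$$

for some symmetric stochastic $V$ of any size, some binary vector $\eta$, indices $i,j$ with $\eta^j=0$, and $t\ge0$. Here $V$ need not be connected, and $\eta$ may be zero.

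Let $\mathcal O$ be the span of all test vectors, and let $\phi(n,\epsilon)$ be the orthogonal projection of $f(n,\epsilon)$ onto $\mathcal O$. Choose a basis of $\mathcal O$ consisting of test vectors. Let the integer $\ell$ bound the sizes of their matrices $V$ and their values of $t+1$.

Take one basis vector $o$, with data $(V,\eta,i,j,t)$. Use this $V$ in (4), and let $\eta_+=\eta$ on $S$. Compare two handovers. In the first, all changes occur in round $0$. In the second, agent $j$ alone delays its change to round $1$.

The two states in round $0$ differ by $e_j\otimes f$, and the subsequent dynamics coincide. Thus the two values of $x^i(t)$ differ by $o(\epsilon)^\top f$, where $o(\epsilon)$ is the test vector with data $(W,\eta_+,i,j,t)$. In particular, $o(\epsilon)\in\mathcal O$ and $o(\epsilon)\to o$ as $\epsilon\to0$. Both outputs lie within $\ell Q_{\ell(n+1)}$ of $[0,1]$, so

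$$|o(\epsilon)^\top\phi(n,\epsilon)|\le1+2\ell Q_{\ell(n+1)}.$$

For small $\epsilon$, these perturbed vectors form a basis of $\mathcal O$ arbitrarily close to the chosen one. Hence $\limsup_{\epsilon\to0}\|\phi(n,\epsilon)\|\le C(1+Q_{\ell(n+1)})$.

Apply Lemma 2 again, now in $\epsilon$. There is $n_0\ge2$ such that, for integers $n\ge n_0$, the limit $\phi(n)=\lim_{\epsilon\to0}\phi(n,\epsilon)$ exists, is a rational function of $n$, and satisfies

$$\|\phi(n)\|\le C(1+Q_{\ell(n+1)}). \tag{7}$$

*Step 3: All but one agent of $S$ turn passive.* Take $n\ge n_0$, $\nu\ge2$ and $V=J_\nu$. Let a set $S'\subset S$ of $\nu-1$ agents turn passive in round $0$. Then

$$\xi(k)-\xi(-1)=\sum_{t=0}^k\mathcal M(W,\eta_+)^t(\mathbf 1_{S'}\otimes f).$$

Each output increment $x^i(k)-x^i(-1)$ is therefore the inner product of $f$ with a sum of test vectors, each continuous in $\epsilon$. We may replace $f$ by $\phi(n,\epsilon)$ in this product and let $\epsilon\to0$.

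In the limit the groups decouple, so the increments in $R$ tend to zero. The mean increment in $S$ tends to $u_k(\nu)^\top\phi(n)$, where

$$u_k(\nu)^\top y=\begin{bmatrix}c/\nu\\(1-1/\nu)c\end{bmatrix}^{\!\top}\sum_{t=0}^kB_\nu^t\begin{bmatrix}0\\y\end{bmatrix},\qquad
B_\nu=\begin{bmatrix}A_1+F_1/\nu&(1-1/\nu)F_1\\F_0/\nu&A_0+(1-1/\nu)F_0\end{bmatrix}.$$

Note that $u_k(\nu)$ does not depend on $n$.

The function $U_\nu(z)=(1-z)\sum_kz^ku_k(\nu)$ is rational in $z$. Let $u(\nu)$ be its constant Laurent coefficient at $z=1$. The running means $\bar y_k$ of $y_k=u_k(\nu)^\top\phi(n)$ satisfy $|\bar y_k|\le1+Q_{(n+1)\nu}$. For $0<z<1$,

$$U_\nu(z)^\top\phi(n)=(1-z)^2\sum_{k\ge0}(k+1)z^k\bar y_k$$

is a convex combination of these means. This rational function is thus bounded as $z\uparrow1$, and its limit is $u(\nu)^\top\phi(n)$. Consequently,

$$|u(\nu)^\top\phi(n)|\le1+Q_{(n+1)\nu}. \tag{8}$$

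If $y_k$ converges, Abel's theorem shows that its limit is also $u(\nu)^\top\phi(n)$.

*Step 4: Equal active fractions.* Take $\nu=n$ in Step 3. After the handover, a fraction $1/n$ of each group is active. Thus

$$W\eta_+=\tfrac1n\mathbf 1,\qquad\mathsf{avg}(\eta_+)=\tfrac1{n+1}.$$

By the first identity and the symmetry of $W$, the mean of $\sum_jW_{ij}\xi^j$ over the active agents equals the mean state of the entire network. The same holds for the passive agents. Hence the active and passive mean states obey an affine recursion with matrix $B_n$, for every $\epsilon$.

The mean output increment of the network therefore lies in a space $\mathcal C_\chi$ independent of $\epsilon$. By the bias assumption, its limit in $k$ is at most $\frac1{n+1}-\frac12+2\beta$. By Step 3, its pointwise limit as $\epsilon\to0$ is $u_k(n)^\top\phi(n)/(n+1)$. Lemma 1 gives

$$u(n)^\top\phi(n)\le1-(n+1)\left(\tfrac12-2\beta\right). \tag{9}$$

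*Step 5: Reducing the network size.* Inequality (9) uses about $n^2$ agents. We now find an overshoot of order $n$ with only $O(n)$ agents.

If the rational function $\phi(n)$ is unbounded as $n\to\infty$, then $\|\phi(n)\|\ge n/C$ for large $n$. In this case (7) gives $n\le C(1+Q_{\ell(n+1)})$.

Otherwise, choose fixed $n_1,\ldots,n_p\ge n_0$ such that the vectors $\phi(n_j)$ form a basis of $\operatorname{span}\{\phi(n):n\ge n_0\}$. The coordinates of $\phi(n)$ in this basis are bounded. By (9) and then (8),

$$(n+1)\left(\tfrac12-2\beta\right)-1\le C\max_j|u(n)^\top\phi(n_j)|\le C\big(1+Q_{n(1+\max_jn_j)}\big).$$

In either case, there is a fixed integer $\ell'$ with $Q_{\ell'n}\ge n/C$ for all large $n$. Monotonicity of $Q_N$ completes the proof. ∎

Some accuracy requirement is necessary. For $0<\delta\le1/2$, the containment law $x^+=x-\delta Lx-\delta E(x-r)$ forms convex combinations and has no overshoot. Note also that the proof uses dense networks with weak links. For rings with fixed edge weights, we have proved unboundedness but no rate.

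## VI. A Protocol With Sustained Overshoot of Optimal Order

We now construct a protocol for $\Lambda=\{0,1\}$ whose overshoot is bounded independently of the edge weights. Each passive agent interpolates the outputs of its neighbors and uses the result as a substitute reference. All agents then run ordinary dynamic average consensus [2]. With $\delta=1/20$, the protocol is

$$\begin{aligned}
q(k)&=q(k-1)-\delta Ly(k-1),\\
x^i(k)&=\begin{cases}r^i+q^i(k),&\eta^i(k)=1,\\x^i(k-1)-\delta(Lx(k-1))^i,&\eta^i(k)=0,\end{cases}\\
y^i(k)&=x^i(k)+(1-\eta^i(k))q^i(k).
\end{aligned} \tag{10}$$

It has the form (1) with $m=3$, and each agent broadcasts two numbers. Unlike (2), it relies on its initialization, which ensures $\mathbf 1^\top q(k)=0$ under every switching sequence.

Fix a pattern, and use subscripts $a$ and $p$ for the active and passive blocks. Terms involving the passive block are omitted if it is empty. Define

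$$M=L_{pp},\qquad H=-M^{-1}L_{pa},\qquad K=L_{aa}-H^\top MH.$$

We use the standard properties of this Kron reduction [16]: $M\succ0$, the matrix $H$ is nonnegative with unit row sums, and $K\succeq0$. In particular, $\|H\|^2\le N$, and each of $M$, $K$ and $H^\top MH$ is at most $2I$.

While the pattern is constant, $\zeta=(x_a,x_p,q_p)$ obeys

$$\zeta(k+1)=(I-\delta\mathcal A)\zeta(k),\qquad\mathcal A\zeta=\big((Ly)_a,(Lx)_p,(Ly)_p\big),$$

where $y=(x_a,x_p+q_p)$. Put $\gamma=1/(20N)$ and

$$\Sigma=\{s\in\mathbb C\setminus\{0\}:\operatorname{Re}s\ge-\gamma|s|-\delta|s|^2/2\}.$$

**Lemma 7.** *For $s\in\Sigma$, the matrix $sI+\mathcal A$ is invertible. For fixed $\zeta$, let $\hat\zeta=(sI+\mathcal A)^{-1}\zeta$. Then $s\hat\zeta$ is bounded on $\Sigma$, and*

$$\|s\hat x_a\|\le7N\|\zeta\|_\infty. \tag{11}$$

*Proof.* Let $\lambda\in(0,2]$ be an eigenvalue of $M$, and put $\tau=\lambda/s$. Then $\operatorname{Re}\tau\ge-\gamma|\tau|-\delta\lambda/2$, which gives

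$$|1+\tau|^2\ge(1-\gamma-2\delta)(1+|\tau|^2)\ge\tfrac12(1+|\tau|^2).$$

Thus $sI+M$ is invertible, and both $s(sI+M)^{-1}$ and $M(sI+M)^{-1}$ have norm at most $\sqrt2$. The matrix $\Psi=sM(sI+M)^{-2}$ has eigenvalues $\psi=\tau/(1+\tau)^2$. They satisfy $|\psi|\le1$ and

$$\operatorname{Re}\psi=\frac{(1+|\tau|^2)\operatorname{Re}\tau+2|\tau|^2}{|1+\tau|^4}\ge-\frac{4\gamma|\tau|+2\delta\lambda}{1+|\tau|^2}\ge-2\gamma-2\delta\lambda. \tag{12}$$

The last two block rows of $(sI+\mathcal A)\hat\zeta=\zeta$ are equivalent to

$$\begin{aligned}
\hat x_p&=H\hat x_a+(sI+M)^{-1}(x_p-sH\hat x_a),\\
s\hat q_p&=s(sI+M)^{-1}q_p-\Psi(x_p-sH\hat x_a).
\end{aligned} \tag{13}$$

Adding $H^\top$ times the third row to the first gives $(sI+K)\hat x_a+sH^\top\hat q_p=x_a+H^\top q_p$. Substituting (13), we obtain

$$Z\,s\hat x_a=x_a+H^\top\big(M(sI+M)^{-1}q_p+\Psi x_p\big),\qquad Z=I+K/s+H^\top\Psi H. \tag{14}$$

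For a complex unit vector $w$, write $w^*Zw=1+\kappa/s+\sigma$, where $\kappa=w^*Kw\in[0,2]$. We have $|\sigma|\le N$, and (12) gives $\operatorname{Re}\sigma\ge-2\gamma N-4\delta$.

If $\kappa/|s|\ge N+2$, then $|w^*Zw|\ge1$. Otherwise, $\operatorname{Re}(\kappa/s)\ge-\gamma(N+2)-\delta$, so

$$\operatorname{Re}(w^*Zw)\ge1-\gamma(3N+2)-5\delta\ge\tfrac12.$$

Hence $Z$ is invertible and $\|Z^{-1}\|\le2$. The right side of (14) has norm at most $(2+\sqrt2)N\|\zeta\|_\infty$, which proves (11). The remaining claims follow from (13). ∎

**Theorem 8.** *Protocol (10) is exact for $\Lambda=\{0,1\}$. There is an absolute constant $C$ such that, for all $N\ge1$,*

$$Q_N\le63N,\qquad P_N\le CN\log(2N).$$

*Proof. Exactness.* Outside $\Sigma$ and on its boundary,

$$|1+\delta s|^2\le1-2\gamma\delta|s|. \tag{15}$$

By Lemma 7, every eigenvalue of $I-\delta\mathcal A$ other than $1$ therefore lies inside the unit circle. The eigenvalue $1$ is semisimple because $s(sI+\mathcal A)^{-1}$ is bounded as $s\downarrow0$. Thus, once the pattern is constant, $\zeta$ converges to a point of $\ker\mathcal A$.

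At that point $Ly=0$, so $y=\alpha\mathbf 1$ for some $\alpha$. Also $(Lx)_p=0$, so $x_p=Hx_a=\alpha\mathbf 1$ and $q_p=0$. Finally, $q_a=\alpha\mathbf 1-r_a$ and $\mathbf 1^\top q=0$ give $\alpha=\mathsf{avg}(\eta)$.

*Sustained overshoot.* At rest, every entry of $x,y,q$ has magnitude at most one. If these entries are bounded by $B\ge1$, then after one round of (10) they are bounded by $2.2B$. They are therefore bounded by $5$ in rounds $0$ and $1$ of a handover.

Apply (11) with $\zeta=\zeta(1)$. If $|z|>1$, then $s=(z-1)/\delta\in\Sigma$, and

$$\Big\|\sum_{t\ge1}x_a(t)z^{-t}\Big\|=\frac{\|\hat x_a(s)\|}{\delta}\le\frac{35N}{|z-1|}.$$

Parseval's identity on $|z|^2=1+1/k$, followed by the Cauchy–Schwarz inequality, gives

$$\sum_{t=1}^k\|x_a(t)\|^2\le\mathrm e\,k(35N)^2,\qquad\frac1k\sum_{t=1}^k\|x_a(t)\|\le58N.$$

For $t\ge1$, each passive output in round $t+1$ is a fixed convex combination of the outputs in round $t$. Iterating, every passive agent $i$ has nonnegative coefficients $h_i(l)$ with $\sum_lh_i(l)\le1$ such that

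$$|x^i(t)|\le5+\sum_{l=1}^{t-1}h_i(l)\|x_a(t-l)\|. \tag{16}$$

Since $D^i\le|x^i|$, summing over $t$ yields $Q_N\le58N+5\le63N$.

*Peak overshoot.* We use the contour estimate familiar from Tadmor–Ritt operators [17]. For $k\ge1$,

$$x_a(k+1)=\frac1{2\pi\mathrm i}\oint(1+\delta s)^k\hat x_a(s)\,ds,$$

where the contour bounds the union of $\mathbb C\setminus\Sigma$ and the disk $\delta|s|<1/k$. It lies in $\Sigma$ and encloses the spectrum of $-\mathcal A$.

On its circular part, $|1+\delta s|^k\le\mathrm e$. The remainder consists of two arcs $s=-\varrho\mathrm e^{\mathrm i\varphi}$ with $\cos\varphi=\gamma+\delta\varrho/2$ and $\delta\varrho\ge1/k$. Along each arc, $\varphi$ is monotone and varies by at most $\pi/2$. Moreover, $|ds|/|s|\le|d\varrho|/\varrho+|d\varphi|$, and (15) gives $|1+\delta s|^k\le\mathrm e^{-\gamma\delta\varrho k}$. By (11),

$$\|x_a(k+1)\|\le\frac{35N}{2\pi}\left(2\pi\mathrm e+\pi+2\int_1^\infty\mathrm e^{-\gamma t}\frac{dt}t\right).$$

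The integral is at most $1+\log(20N)$. Together with (16) and the bounds in rounds $0$ and $1$, this proves the claim. ∎

Theorems 6 and 8 show that the optimal order of $Q_N$ is $N$. They determine the optimal order of $P_N$ up to a logarithmic factor.

The upper bounds extend to references in $\mathbb R^d$. Starting from rest, protocols (3) and (10), applied coordinatewise, commute with translations and linear maps of the references. Projecting onto each direction shows that the distance from $\operatorname{Co}\{r^i\}$ is at most $P_N$ times the diameter of that hull.

## VII. Containment Without Overshoot via a Nonlinear Filter

The preceding lower bounds apply when a linear estimate is used directly as a follower's position. We now use the estimate $x^i(k)\in\mathbb R^d$ only as a target. The construction adapts the constraints consensus algorithm of Notarstefano and Bullo [15], including its finite termination argument. The additional issue here is that each agent optimizes against a different, changing target.

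Follower $i$ stores a set $\mathcal B^i(k)$ of at most $d+1$ points, initially consisting of its own position. In round $k$, it performs three steps.

1. It forms the union $\mathcal U^i(k)$ of $\mathcal B^i(k-1)$, the sets $\mathcal B^j(k-1)$ of its neighbors, and $\{r^i(k)\}$ if it is active.
2. It takes as its position $p^i(k)$ the point of $\operatorname{Co}\mathcal U^i(k)$ nearest to $x^i(k)$.
3. It keeps a subset $\mathcal B^i(k)\subset\mathcal U^i(k)$ of at most $d+1$ points whose hull contains $p^i(k)$. Such a subset exists by Carathéodory's theorem.

**Theorem 9.** *Under arbitrary switching and motion of the references, each $p^i(k)$ lies in the convex hull of the initial positions and the references measured through round $k$. Suppose also that the pattern and references are eventually constant, with average $a$, and that $x^i(k)\to a$ for every $i$. Then, for all sufficiently large $k$ and all $i$,*

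$$\|p^i(k)-a\|\le\|x^i(k)-a\|.$$

*Proof.* Every stored point is an initial position or a measured reference, which proves the first claim.

For the second claim, only finitely many such points occur. For a nonempty set $\mathcal B$ of them, let $\operatorname{pr}(\mathcal B)$ be the point of $\operatorname{Co}\mathcal B$ nearest to $a$, and let $\Delta(\mathcal B)=\|\operatorname{pr}(\mathcal B)-a\|$. Since projection is nonexpansive,

$$\Delta(\mathcal U^i(k))\le\Delta(\mathcal B^i(k))\le\|p^i(k)-a\|\le\Delta(\mathcal U^i(k))+\|x^i(k)-a\|. \tag{17}$$

The function $\Delta$ takes finitely many values. For large $k$, (17) therefore forces

$$\Delta(\mathcal B^i(k))=\Delta(\mathcal U^i(k))\le\Delta(\mathcal B^j(k-1))$$

whenever $j=i$ or $j$ is a neighbor of $i$. These values eventually become constant, and connectivity makes them equal across agents.

Both $\mathcal B^i(k)$ and $\mathcal B^j(k-1)$ are subsets of $\mathcal U^i(k)$. By uniqueness of the nearest point, these three sets then have the same projection. Hence all agents eventually share one projection $p^*$.

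For every active agent, $r^i\in\mathcal U^i(k)$ implies $(a-p^*)^\top(r^i-p^*)\le0$. Taking the weighted average gives $\|a-p^*\|^2\le0$. Thus $\Delta(\mathcal U^i(k))=0$ for large $k$, and (17) proves the claim. ∎

For static leaders, followers that start in the leaders' hull therefore never leave it. With (2) or (10) as the estimator, they converge to the active average once the observations stop changing. For moving leaders, the guarantee concerns the hull of past measurements and initial positions, which may be larger than the current hull.

## VIII. Conclusion

We showed that overshoot after a change of observers is unavoidable for exact linear protocols of the form (1). Its optimal value is $\omega-1$ for weights in $[1,\omega]$. With passive agents, the optimal sustained overshoot has order $N$, and the optimal peak lies between orders $N$ and $N\log N$. A nonlinear filter with memory independent of $N$ restores containment for static leaders. The logarithmic gap for the peak and the optimal growth on graphs of bounded degree with fixed edge weights remain open.
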